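\documentclass[10pt,twocolumn]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\set}[1]{\mathcal{#1}}
\newcommand{\N}{\set{N}}
\newcommand{\E}{\set{E}}
\newcommand{\G}{\set{G}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\F}{\mathbb{F}}

\title{Mission impossible in one hop:\\
Two nested messages over combination networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chan and Grant encoded the almost entropic cone in the capacity region
of a single-source network with two nested messages. Their network
relies on coding at intermediate nodes. We prove the same theorem for
combination networks, where only the source codes and each sink reads
a subset of its output symbols. Three private sinks (those requiring
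both messages) suffice to encode the cone, so achievability is
undecidable for such networks. With two private sinks, or with six
public sinks (those requiring only the common message), the cone of
achievable rate-capacity tuples can be non-polyhedral and linear codes
can be suboptimal. In contrast, we determine the capacity region of
every combination network with four public sinks and any number of
private sinks. It is polyhedral and linear codes achieve it, as is
also true for one private sink. The case of five public sinks remains
open.
\end{abstract}

\section{Introduction}
The multicast capacity of a single message is given by a minimum
cut~\cite{ACLY}. Adding a second message, required by only some of the
sinks, changes the problem completely. For each $N$, Chan and
Grant~\cite{CG08} built such an \emph{incremental multicast} network
and a linear map $\T$ for which $\T(h)$ is admissible exactly when $h$
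is quasi-uniform, and achievable exactly when $h$ lies in the almost
entropic cone $\bar\Gamma^*_N$. They later gave a general reduction to
two-layer incremental multicast~\cite{CG14}. The cone
$\bar\Gamma^*_N$ is not polyhedral for $N\ge4$~\cite{Mat07}, and
Yashfe proved that no algorithm decides, given $N$ and an integer
vector $h$, whether $h\in\bar\Gamma^*_N$~\cite[Theorem 1]{Yas25}.

The network of~\cite{CG08} has exponentially many intermediate coding
nodes, which enforce the required functional dependencies. A
\emph{combination network} has none, and here the known results are
positive. The capacity region is known for three sinks with arbitrary
demands~\cite{GT08,SLC}. For two nested messages, call a sink
\emph{public} if it requires only the common message and
\emph{private} if it requires both. Saeedi Bidokhti, Prabhakaran and
Diggavi~\cite{SPD} found the capacity region for up to three public
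sinks and any number of private sinks, and gave linear schemes for the
general case. To our knowledge, the case of four public sinks and the
optimality of linear codes in general have remained open.

Here we show that the theorem of~\cite{CG08} already holds for
combination networks, and we determine how many sinks of each kind it
takes for the capacity region to become non-polyhedral. For private
sinks the answer is exactly two. For public sinks it is five or six.
In each statement the number of sinks of the other kind is
unrestricted.

Section~\ref{sec:back} fixes the model and gives the coding tools.
Section~\ref{sec:incr} proves the analogue of
\cite[Theorems 1--3]{CG08}. Section~\ref{sec:priv} strengthens its
asymptotic part to three private sinks, and in a weaker form to two.
Section~\ref{sec:pub} gives a non-polyhedral example with six public
sinks and solves the case of four.

\section{Background}\label{sec:back}
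A combination network has one source and a finite set $\E$ of edges
leaving it. Each sink receives copies of the symbols on a subset of
$\E$, and we identify the sink with that subset. The source holds
independent uniform messages $S_0,S_1$. Public sinks, denoted $A$,
require $S_0$. Private sinks, denoted $B$, require $(S_0,S_1)$.

A \emph{code} consists of finite alphabets, an encoder
$(S_0,S_1)\mapsto(X_e,e\in\E)$ and a decoder for each sink. Randomized
encoders give no advantage, since their randomness can be fixed. A
code is \emph{linear} if its encoder is a linear map between vector
spaces over a finite field. We write $|X|$ for the alphabet size of
$X$, and $\omega(J)=\sum_{e\in J}\omega_e$. Logarithms are binary.

\begin{definition}
A nonnegative rate-capacity tuple $(\lambda_0,\lambda_1,\omega)$ is
\emph{admissible} if some zero-error code has
$\log|S_s|\ge\lambda_s$ and $\log|X_e|\le\omega_e$ for all $s,e$. It
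is \emph{achievable} if there is a sequence of codes with vanishing
error probability, and normalizing constants $r\to\infty$, such that
\[
\liminf \tfrac1r\log|S_s|\ge\lambda_s,\qquad
\limsup \tfrac1r\log|X_e|\le\omega_e .
\]
The \emph{capacity region} is the set of achievable tuples.
\end{definition}

As in~\cite{CG08}, edge capacities are coordinates of this region. It
is a closed cone containing all admissible tuples. A tuple with a
negative entry is neither admissible nor achievable.

All set functions vanish on $\emptyset$, and
$g(J|K)=g(J\cup K)-g(K)$. A \emph{polymatroid} is a monotone
submodular set function. We say that $K$ \emph{determines} $J$ if
$g(J|K)=0$. A function is \emph{almost entropic} if it is a limit of
entropy functions. It is \emph{quasi-uniform} if it is the entropy
function of variables of which every subfamily is uniform on its
support. A \emph{rank function} lists the dimensions of the sums of a
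family of subspaces. We use three standard facts.
\begin{itemize}
\item Almost entropic functions form a closed convex
  cone~\cite{ZY97}. Hence conditioning preserves them, as does
  grouping variables.
\item A \emph{group function} has the form
  $h(\alpha)=\log[G:\bigcap_{i\in\alpha}G_i]$, for subgroups $G_i$ of
  a finite group $G$. It is quasi-uniform, being the entropy function
  of the cosets $WG_i$ for $W$ uniform on $G$. Every almost entropic
  function is a limit of group functions divided by constants
  $r\to\infty$~\cite{CY02}.
\item Rank functions satisfy Ingleton's inequality
  $\Box\ge0$~\cite{Ing71}, where
  \[
  \Box=I(a;b|c)+I(a;b|d)+I(c;d)-I(a;b).
  \]
\end{itemize}

An entropic characterization for all networks with colocated sources
appears in~\cite[Theorem 3.1]{CG14}. We need the following simpler
form, which we prove directly by superposition coding and binning.

\begin{proposition}\label{prop:region}
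A nonnegative tuple is achievable if and only if some almost entropic
$g$ on $\E$ satisfies
\begin{align}
g(A)&\le\omega(A)-\lambda_0,\label{eq:1}\\
g(J)+\omega(B\setminus J)&\ge\lambda_1,\label{eq:2}\\
\omega(B)&\ge\lambda_0+\lambda_1\label{eq:3}
\end{align}
for all public $A$, private $B$ and $J\subseteq B$. One can then choose
$g$ with $g(e)\le\omega_e$ for all $e$. If the tuple is achievable by
linear codes, this $g$ can also be taken to be a limit of multiples of
rank functions.
\end{proposition}
\begin{IEEEproof}
Given a sequence of codes, let $g$ be a subsequential limit of
$J\mapsto H(X_J|S_0)/r$. It is almost entropic and $g(e)\le\omega_e$.
For a linear code, $H(X_J|S_0)$ is a multiple of a rank function.
Fano's inequality, applied to
\begin{align*}
H(X_A|S_0)&=H(X_A)-I(X_A;S_0),\\
H(X_B|S_0)&\ge I(X_B;S_1|S_0),\\
H(X_B)&\ge I(X_B;S_0,S_1),
\end{align*}
gives \eqref{eq:1}, $g(B)\ge\lambda_1$ and \eqref{eq:3}. Subadditivity
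then gives \eqref{eq:2}.

Conversely, take quasi-uniform variables $V_\E$ with
$H(V_J)=r\,g(J)+o(r)$. Fix $\delta>0$, and put
$|S_s|=\lceil2^{r(\lambda_s-\delta)}\rceil$ and
$M_e=\lfloor2^{r\omega_e}\rfloor$. Draw independently a copy $V(s_1)$
of $V_\E$ for each $s_1$, uniformly random maps $\phi_e$ from the
alphabet of $V_e$ to $\mathbb Z_{M_e}$, and uniform masks
$K_e(s_0)\in\mathbb Z_{M_e}$. Send
\[
X_e=\phi_e(V_e(s_1))+K_e(s_0).
\]
A public sink looks for the unique $s_0$ such that $X_A-K_A(s_0)$ is
the image of a point in the support of $V_A$. A given wrong value
passes with probability at most $2^{H(V_A)}/\prod_{e\in A}M_e$.

A private sink looks for the unique message pair producing $X_B$. A
pair with the wrong $s_0$ does so with probability
$1/\prod_{e\in B}M_e$. For a pair with only $s_1$ wrong, sum over the
set $J$ of edges on which the two copies of $V_B$ agree. The
probability is at most
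\[
\sum_{J\subseteq B}2^{-H(V_J)}\prod_{e\in B\setminus J}M_e^{-1}.
\]
By \eqref{eq:1}--\eqref{eq:3} and the union bound, the expected error
probability is at most $2^{-r\delta+o(r)}$. Now let $\delta\to0$.
\end{IEEEproof}

\begin{proposition}\label{prop:linear}
Fix finitely many rank functions on $\E$ over a finite field $\F$. The
tuples satisfying \eqref{eq:1}--\eqref{eq:3} for some nonnegative
combination $g$ of them form a polyhedral cone, and are achievable by
zero-error $\F$-linear codes.
\end{proposition}
\begin{IEEEproof}
The tuples together with the coefficients of $g$ form a rational
polyhedral cone. Its projection is polyhedral, and by scaling and
closure it suffices to treat its integer points. At such a point,
direct sums give matrices $L_e$ such that the stacked matrix
$(L_e)_{e\in J}$ has rank $g(J)$. Over an extension of $\F$, send
\[
X_e=C_eL_ePS_1+Q_eS_0,
\]
where $S_s$ has length $\lambda_s$, $X_e$ has length $\omega_e$, and
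$C_e,P,Q_e$ are generic matrices. By Rado's theorem~\cite{Rad42},
$(C_eL_e)_{e\in B}$ has rank
$\min_{J\subseteq B}[g(J)+\omega(B\setminus J)]\ge\lambda_1$. So the
map from $S_1$ to $X_B$ is injective.

By \eqref{eq:1} and \eqref{eq:3}, the image of $S_1$ at every sink has
codimension at least $\lambda_0$. The map from $S_0$ is therefore
injective modulo that image, and all sinks decode. These finitely many
generic conditions hold simultaneously over a large finite extension,
and a code that is linear over the extension is $\F$-linear.
\end{IEEEproof}

Our networks will be specified through the following device.

\begin{definition}
A \emph{system} consists of a finite set $E$ with capacities
$\omega_e$, some \emph{upper sets} $A\subseteq E$ with bounds $b_A$,
some \emph{lower sets} $B\subseteq E$, and a rate $\lambda_1$. It is
\emph{feasible} if $\omega$ and $\lambda_1$ are nonnegative and some
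almost entropic $g$ on $E$, called a \emph{solution}, satisfies
$g(A)\le b_A$ on upper sets and \eqref{eq:2} on lower sets.
\end{definition}

Similar combinations of upper and lower entropy bounds arise for
disjunctive database queries~\cite{ANS}.

The \emph{network of a system} has common rate
$\lambda_0=\omega(\bigcup A)$, the union being over the upper sets.
Its edges are those of $E$, an edge $Z$ of capacity $\lambda_0$, and an
edge $D_A$ of capacity $\lambda_0-\omega(A)+b_A$ for each upper set.
Its public sinks are $\{Z\}$ and the sets $A\cup\{D_A\}$. Its private
sinks are the sets $B\cup\{Z\}$.

\begin{lemma}\label{lem:system}
The tuple of this network is achievable if and only if the system is
feasible. In that case some solution has $g(e)\le\omega_e$ for all
$e$. If linear codes achieve the tuple, some such solution is a limit
of multiples of rank functions.
\end{lemma}
\begin{IEEEproof}
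If the tuple is achievable, take $g$ from
Proposition~\ref{prop:region}. Condition \eqref{eq:1} gives $g(Z)=0$
and $g(A)\le b_A$, so the restriction to $E$ is a solution.
Conversely, extend a solution by making $Z$ and every $D_A$ constant.
Then the tuple is nonnegative, \eqref{eq:1} and \eqref{eq:2} hold, and
\eqref{eq:3} follows from the case $J=\emptyset$ of the system.
\end{IEEEproof}

\section{Incremental Multicast}\label{sec:incr}
Let $\N=\{1,\dots,N\}$ and let $h$ be any real set function on $\N$.
Below, $\alpha$ ranges over the nonempty subsets of $\N$. Take edges
$X_i$ of capacity $h(i)$, edges $F_\alpha$ of capacity
$h(\N)-h(\alpha)$, and $\lambda_1=h(\N)$. The upper sets are
$X_\alpha=\{X_i,i\in\alpha\}$, with bounds $h(\alpha)$. The lower sets
are $X_\alpha\cup\{F_\alpha\}$.

Let $\G$ be the network of this system and $\T(h)$ its tuple. Then
$\lambda_0=\sum_ih(i)$, and the edge $D_\alpha$ has capacity
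$h(\alpha)+\sum_{i\notin\alpha}h(i)$. The network depends only on $N$,
and $\T$ is linear. Here we use one name for an edge and its symbol.

\begin{theorem}\label{thm:direct}
If $\T(h)$ is admissible on $\G$, then $h$ is quasi-uniform.
\end{theorem}
\begin{IEEEproof}
The public sinks give $H(Z|S_0)=0$ and $H(X_\alpha|S_0)\le h(\alpha)$.
Fix values $s_0$ of $S_0$ and $x$ of $X_\alpha$. The private sink
indexed by $\alpha$ then recovers $S_1$ from $F_\alpha$. So at most
$2^{h(\N)-h(\alpha)}$ values of $S_1$ are consistent with $(s_0,x)$,
and
\[
\Pr(X_\alpha=x\mid S_0=s_0)\le2^{-h(\alpha)}.
\]
Since $H(X_\alpha|S_0)\le h(\alpha)$, equality holds whenever this
probability is positive. Conditioned on any $s_0$, the variables
$X_\N$ are thus quasi-uniform with entropy function $h$.
\end{IEEEproof}

\begin{theorem}[Converse]\label{thm:converse}
If $h$ is quasi-uniform, then $\T(h)$ is admissible on $\G$.
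\end{theorem}
\begin{IEEEproof}
We mask the variables by the common message, an idea taken
from~\cite{CG08}. Let $S_1=V_\N$ be quasi-uniform with entropy
function $h$, and identify the support of each $V_i$ with a cyclic
group. Let $S_0=(K_1,\dots,K_N)$ be uniform on the product of these
groups. Send
\[
Z=S_0,\quad X_i=V_i+K_i,\quad
D_\alpha=(V_\alpha,K_{\N\setminus\alpha}).
\]
Let $F_\alpha$ be the index of $V_\N$ among the $2^{h(\N)-h(\alpha)}$
points with the same $V_\alpha$. As $V_\alpha$ takes $2^{h(\alpha)}$
values, all capacities are respected. Each sink decodes by
subtraction.
\end{IEEEproof}

\begin{theorem}\label{thm:ae}
The tuple $\T(h)$ is achievable on $\G$ if and only if
$h\in\bar\Gamma^*_N$.
\end{theorem}
\begin{IEEEproof}
A solution $g$ has $g(X_\alpha)\le h(\alpha)$, and \eqref{eq:2} with
$J=X_\alpha$ gives the reverse inequality. So achievability implies
$h\in\bar\Gamma^*_N$. The other direction follows from
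Theorem~\ref{thm:converse}, because $h$ is a limit of multiples of
group functions and the capacity region is a closed cone.
\end{IEEEproof}

\section{Few Private Sinks}\label{sec:priv}
The network $\G$ spends one private sink on each lower bound. We now
obtain all the lower bounds from three sinks. The idea is to pass the
underlying random object along a chain, applying a keyed symmetry at
each step. The successive copies are independent, so one sink can test
them all. Given the keys, they are all equivalent.

Fix $n\ge2$ orderings $\pi_1,\dots,\pi_n$ of $\N$ such that every
$\alpha$ is an initial segment of one of them. Let $P_j(i)$ be the set
of elements preceding $i$ in $\pi_j$. For a parameter $L$, take blocks
of edges $U_j=\{u_{j,0},\dots,u_{j,N}\}$ with capacities
\[
\omega(u_{j,0})=L-h(\N),\quad
\omega(u_{j,i})=h(i|P_j(i))\ \ (i\in\N).
\]
Thus $\omega(U_j)=L$. If $h$ is a polymatroid and $\beta\subseteq\N$,
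adding the missing elements to $\beta$ in the order $\pi_j$ shows that
\begin{equation}\label{eq:block}
h(\beta)+\sum_{i\in\N\setminus\beta}\omega(u_{j,i})\ge h(\N).
\end{equation}
Add key edges $K=\{k_1,\dots,k_{n-1}\}$, each of capacity $L$, and put
$V_\alpha=\{u_{j,i}:1\le j\le n,\ i\in\alpha\}$. Both systems below
have $\lambda_1=nL$ and the upper bounds
\begin{align}
g(U_j,k_j,U_{j+1})&\le2L\qquad(j<n),\label{eq:step}\\
g(K,V_\alpha)&\le(n-1)L+h(\alpha).\label{eq:cap}
\end{align}

In the first system $L=h(\N)$, and the lower sets are
\[
U_1\cup K,\qquad U_1\cup\dots\cup U_n,\qquad U_n\cup K.
\]
Call its network $\G_3$ and its tuple $\T_3(h)$.

In the second system $L$ is free. There is one more edge $k_n$ of
capacity $L$, with the further upper bounds
\begin{equation}\label{eq:close}
g(K,k_n)\le(n-1)L,\qquad g(U_n,k_n,U_1)\le2L,
\end{equation}
and the lower sets are
\[
U_1\cup K,\qquad U_2\cup\dots\cup U_n\cup\{k_n\}.
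\]
Call its network $\G_2$ and its tuple $\T_2(h,L)$. The networks $\G_3$
and $\G_2$ depend only on $N$, and have three and two private sinks
respectively. Both tuples are linear in their arguments, with integer
coefficients.

\begin{lemma}\label{lem:chain}
In either system, a solution with $g(e)\le\omega_e$ for all $e$
satisfies $g(V_\alpha|K)=h(\alpha)$ for all $\alpha$.
\end{lemma}
\begin{IEEEproof}
Each lower set $B$ has $g(B)\ge nL=\omega(B)$. Hence $g=\omega$ on all
subsets of $B$. In particular, $g(U_j)=L$ for every $j$, and
$U_1,k_1,\dots,k_{n-1}$ are independent.

We show by induction that $U_1,k_1,\dots,k_{j-1}$ determine $U_j$. If
this holds for some $j<n$, then $U_j$ is independent of $k_j$, so
$g(U_j,k_j)=2L$. By \eqref{eq:step}, $U_j$ and $k_j$ determine
$U_{j+1}$. This completes the induction, and also shows that
$g(U_j|K)\ge g(U_n|K)$ for all $j$.

In the first system, the third lower set gives $g(U_n|K)=L$. In the
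second, $g(K)=(n-1)L$ and $g(U_n,k_n)=2L$. So by \eqref{eq:close}, $K$
determines $k_n$, and $U_n,k_n$ determine $U_1$. Hence
$g(U_n|K)\ge g(U_1|K)=L$.

In both cases $g(U_j|K)=\omega(U_j)$, so $g(\cdot|K)=\omega$ on the
subsets of each block. Choose $j$ for which $\alpha$ is an initial
segment of $\pi_j$. Then
\[
g(V_\alpha|K)\ge\sum_{i\in\alpha}\omega(u_{j,i})=h(\alpha),
\]
and \eqref{eq:cap} is the reverse inequality.
\end{IEEEproof}

\begin{theorem}\label{thm:three}
The tuple $\T_3(h)$ is achievable on $\G_3$ if and only if
$h\in\bar\Gamma^*_N$.
\end{theorem}
\begin{IEEEproof}
Necessity follows from Lemmas~\ref{lem:system} and~\ref{lem:chain}.
For sufficiency, take groups $G$ with subgroups $G_i$ whose group
functions, divided by $r\to\infty$, tend to $h$. Let $\Omega$ be the
set of left cosets of $\bigcap_iG_i$, and $M=|\Omega|$. Each
$w\in\Omega$ lies in one left coset $v_i(w)$ of $G_i$, and
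\begin{equation}\label{eq:equi}
v_i(aw)=a\,v_i(w)\qquad(a\in G).
\end{equation}

The group may be much larger than $\Omega$, so we sample it. Draw
$a_1,\dots,a_M$ independently and uniformly from $G$. For fixed $w$,
the points $a_1w,\dots,a_Mw$ are independent and uniform on $\Omega$.
For a uniform index $k$, the collision probability of $a_kw$ therefore
has expectation at most $2/M$. Entropy is at least the negative
logarithm of the collision probability. By Jensen's inequality we can
fix $a_1,\dots,a_M$ so that
\begin{equation}\label{eq:mix}
H(a_kW|W)\ge\log M-1
\end{equation}
for $W$ uniform on $\Omega$ and independent of $k$.

Let $W_1\in\Omega$ and $k_1,\dots,k_{n-1}\in\{1,\dots,M\}$ be
independent and uniform. Set
\[
W_{j+1}=a_{k_j}W_j,\quad u_{j,0}=W_j,\quad u_{j,i}=v_i(W_j).
\]
Let $g$ be a subsequential limit of the entropy functions of these
variables divided by $r$. Clearly \eqref{eq:step} holds. By
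\eqref{eq:equi}, $K$ and $u_{1,i}$ determine every $u_{j,i}$, which
gives \eqref{eq:cap}.

Each $W_j$ is uniform and independent of $K$. The $W_j$ form a Markov
chain, so \eqref{eq:mix} gives $H(W_1,\dots,W_n)\ge n\log M-n$. Under
$g$, each lower set thus consists of $n$ independent parts, each a
block or a key. The left side of \eqref{eq:2} is a sum over these
parts. A key contributes $L$. A block contributes at least $L$,
directly if $u_{j,0}\in J$ and by \eqref{eq:block} otherwise. So $g$
is a solution.
\end{IEEEproof}

\begin{theorem}\label{thm:two}
The set of $h$ such that $\T_2(h,L)$ is achievable on $\G_2$ for some
$L$ has closure $\bar\Gamma^*_N$. For $N\ge4$, the capacity region of
$\G_2$ is not polyhedral and is not achieved by linear codes.
\end{theorem}
\begin{IEEEproof}
The set is a cone, and it lies in $\bar\Gamma^*_N$ by
Lemmas~\ref{lem:system} and~\ref{lem:chain}. It suffices to show that
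it contains every group function $h$. Take $L=\log|G|$ and independent
uniform $W_1,\dots,W_n\in G$. With $W_{n+1}=W_1$, set
\[
k_j=W_{j+1}W_j^{-1},\quad u_{j,0}=W_j,\quad u_{j,i}=W_jG_i .
\]
Since $k_n\cdots k_1=1$ and $u_{j+1,i}=k_ju_{j,i}$, the bounds
\eqref{eq:step}--\eqref{eq:close} hold. Each lower set consists of $n$
independent blocks and keys, so \eqref{eq:2} holds as in the previous
proof.

If the capacity region were polyhedral, the set would be a projection
of a polyhedral cone. It would then be closed and polyhedral, which
contradicts~\cite{Mat07} for $N\ge4$. If linear codes achieve
$\T_2(h,L)$, the same two lemmas show that $h$ satisfies Ingleton's
inequality. Some entropy functions violate it (one appears in the
proof of Theorem~\ref{thm:six}), and hence so do some group functions.
\end{IEEEproof}

The following elementary observation shows that two private sinks is
the minimum.

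\begin{proposition}\label{prop:one}
With one private sink, the capacity region of a combination network is
polyhedral and is achieved by linear codes.
\end{proposition}
\begin{IEEEproof}
Take $g$ from Proposition~\ref{prop:region} with $g(e)\le\omega_e$.
Order $B$, and let $x_e$ be the value of $g$ at $e$ conditioned on its
predecessors. Put $x_e=0$ outside $B$. The additive function $x$
satisfies $x\le g$, $x_e\le\omega_e$ and $x(B)=g(B)$, so it satisfies
\eqref{eq:1} and \eqref{eq:2}. Apply Proposition~\ref{prop:linear} to
the rank functions $J\mapsto|J\cap\{e\}|$.
\end{IEEEproof}

\section{Few Public Sinks}\label{sec:pub}
We begin with six public sinks. Let $\N=\{a,b,c,d\}$ and use the three
orderings $abcd$, $badc$ and $cdab$. Form the blocks $U_1,U_2,U_3$ and
the sets $V_\alpha$ as in Section~\ref{sec:priv}, omitting the keys and
the edges $u_{j,0}$. The lower sets are the three blocks, with
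$\lambda_1=h(\N)$. The upper sets are $V_\alpha$, with bounds
$h(\alpha)$, for the five pairs $\alpha\neq cd$. The resulting network
$\G^\star$ has 18 edges, six public sinks and three private sinks.
Call its tuple $\T^\star(h)$.

Put $\Delta=I(a;b|c)+I(b;c|a)$. The next lemma is a weak form of the
inequalities of Mat\'u\v s~\cite{Mat07}. The distribution used after
it is also his; see~\cite{KR13} for this type of argument.

\begin{lemma}\label{lem:matus}
Every $h\in\bar\Gamma^*_4$ satisfies, for all integers $m\ge1$,
\begin{equation}\label{eq:matus}
\Box(h)+m\Delta(h)+\frac{h(ac)}{m+1}\ge0 .
\end{equation}
\end{lemma}
\begin{IEEEproof}
By continuity we may assume that $h$ is entropic. Let
$z=(b_1,\dots,b_m)$, where given $(a,c)$ the $b_i$ are independent
copies of $b$, and are independent of $(b,d)$.The quantities $I(b;ac|b_1,\dots,b_i)$, $0\le i\le m$, are
nonincreasing. By symmetry their sum is $I(bz;ac)\le H(ac)$. Since
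$I(b;z|ac)=0$,
\[
I(b;z)=I(b;ac)-I(b;ac|z)\ge I(a;b)-\frac{H(ac)}{m+1}.
\]
On the other hand, $I(b;z)\le I(d;z)+I(b;z|d)$, and
\begin{align*}
I(d;z)&\le I(c;d)+I(a;z|c)\\
      &\le I(c;d)+mI(a;b|c),\\
I(b;z|d)&\le I(a;b|d)+I(c;z|a)\\
      &\le I(a;b|d)+mI(b;c|a).
\end{align*}
Combining these with $I(a;b|c)\ge0$ gives \eqref{eq:matus}.
\end{IEEEproof}

\begin{theorem}\label{thm:six}
The capacity region of $\G^\star$ is not polyhedral and is not
achieved by linear codes.
\end{theorem}
\begin{IEEEproof}
Let $\set P$ be the cone of all $h$ with $\T^\star(h)$ achievable. It
contains $\bar\Gamma^*_4$: assign variable $i$ to every $u_{j,i}$ and
use \eqref{eq:block}.

For $h\in\set P$, take a solution with $g(e)\le\omega_e$ and put
$f(\alpha)=g(V_\alpha)$. Then $f$ is almost entropic, and $f\le h$ on
the five pairs. Also $g=\omega$ on the subsets of each block, so
$f\ge h$ on the initial segments of the three orderings. Now
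\begin{align*}
\Box(h)={}&h(ab)+h(ac)+h(ad)+h(bc)+h(bd)\\
&-h(a)-h(b)-h(cd)-h(abc)-h(abd),\\
\Delta(h)={}&h(ab)+2h(ac)+h(bc)\\
&-h(a)-h(c)-2h(abc).
\end{align*}
Every positive term is one of the five pairs, and every negative term
is an initial segment. Hence $\Box(h)\ge\Box(f)$ and
$\Delta(h)\ge\Delta(f)\ge0$, and \eqref{eq:matus} holds on $\set P$. In
particular, $\Delta=0$ implies $\Box\ge0$ on $\set P$.

If the capacity region were polyhedral, $\set P$ would be finitely
generated. Checking its generators would give a constant $\kappa$ with
$\Box+\kappa\Delta\ge0$ on $\set P$.

Let $c,d$ be independent bits, with $c$ uniform and $\Pr(d=0)=2p$ for
small $p>0$. Let $a$ indicate $c=d=1$, and let $b$ indicate $c=d=0$.
Then $I(a;b|c)=I(a;b|d)=I(c;d)=0$. The event $b=1$ has probability $p$
and forces $a=0$, so
\[
-\Box=I(a;b)\ge p\log\frac{2}{1+2p}.
\]
Given $a=0$, the events $b=1$ and $c=1$ are disjoint, each of
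probability $q=2p/(1+2p)$. Bounding mutual information by
$\chi^2$-divergence gives $\Delta=O(q^2)=O(p^2)$. Letting $p\to0$ shows
that $\kappa$ cannot exist.

Finally, if linear codes achieve $\T^\star(h)$, we may take
$\Box(f)\ge0$, and then $\Box(h)\ge0$. The distribution above has
$\Box<0$.
\end{IEEEproof}

We turn to networks with four public sinks $A_1,\dots,A_4$. The
\emph{type} of an edge is $\tau(e)=\{i:e\in A_i\}\subseteq[4]$. An
arrangement of four subspaces $(\mathsf Y_1,\dots,\mathsf Y_4)$ assigns
to each nonempty type $S$ the subspace
$\mathsf Y_S=\bigcap_{i\in S}\mathsf Y_i$. This defines a rank function
on types, and hence on edges, where edges of empty type receive the
zero subspace. We use twenty arrangements, all of which exist over
every field:
\begin{itemize}
\item $\rho_S$, for $\emptyset\neq S\subseteq[4]$, has
  $\mathsf Y_i=\F$ for $i\in S$ and $\mathsf Y_i=0$ otherwise.
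\item $\sigma_i$, for $i\in[4]$, has $\mathsf Y_i=\F^2$, and its other
  subspaces are three distinct lines in $\F^2$.
\item $\theta$ consists of the planes $x=0$, $y=0$, $z=0$ and
  $x+y+z=0$ in $\F^3$.
\end{itemize}
These are small members of the four-subspace classification of Gelfand
and Ponomarev~\cite{GP72}, although we do not use that theorem. Also
let $\rho_\emptyset(J)$ be $1$ if $J$ contains an edge of empty type,
and $0$ otherwise.

\begin{theorem}\label{thm:four}
Consider a combination network with at most four public sinks and any
number of private sinks. A nonnegative tuple is achievable if and only
if \eqref{eq:1}--\eqref{eq:3} hold for some nonnegative combination $g$
of the 21 functions $\rho_S$ $(S\subseteq[4])$, $\sigma_i$ $(i\in[4])$
and $\theta$. The capacity region is polyhedral, and is achieved by
zero-error linear codes over every finite field.
\end{theorem}

The proof rests on a statement about arbitrary polymatroids. Let
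$\set S$ be the set of nonempty types, and
$Y_i=\{S\in\set S:i\in S\}$. Let $\set K$ be the cone generated by the
twenty rank functions on $\set S$. Say that $f'$ \emph{dominates} $f$
if $f'\ge f$ and $f'(Y_i)=f(Y_i)$ for all $i$.

\begin{lemma}\label{lem:dom}
Every polymatroid $g$ on $\set S$ is dominated by a member of
$\set K$.
\end{lemma}
\begin{IEEEproof}
Consider the pairs $(\ell_0,f)$, with $\ell_0\in\set K$ and $f$ a
polymatroid, such that $\ell_0+f$ dominates $g$. They form a nonempty
compact set, so we can choose one minimizing $\sum_if(Y_i)$. Then $f$
is not dominated by any sum of a polymatroid and a nonzero member of
$\set K$. We show that this forces $f=0$. Below, a type used as an
argument of $f$ is a single element of $\set S$.

\emph{Step 1: removing one-dimensional parts.} For $S\in\set S$ and
$0<\epsilon\le f(S)$, put
\[
f'(J)=\min\{f(J),\ f(J\cup\{S\})-\epsilon\}.
\]
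This is a polymatroid. Indeed, it is monotone and vanishes on
$\emptyset$, and it arises by minimizing a submodular function over the
presence of a parallel copy of $S$. Also $f'\ge f-\epsilon$.

Let $O_S=\bigcup_{i\notin S}Y_i$. The function $\rho_S$ is $0$ on
subsets of $O_S$ and $1$ elsewhere. If $\epsilon=f(S|O_S)$ is positive,
then $f'=f$ on subsets of $O_S$, and $f'(Y_i)=f(Y_i)-\epsilon$ for
$i\in S$. Then $f'+\epsilon\rho_S$ dominates $f$, which is impossible.
So
\begin{equation}\label{eq:span}
f(S|O_S)=0\qquad\text{for all }S\in\set S .
\end{equation}

In particular the type $[4]$ has rank zero. If $|S|=3$, then by
\eqref{eq:span} all four $Y_i$ determine $S$. If $\epsilon=f(S)$ were
positive, $f'+\epsilon\rho_{[4]}$ would dominate $f$. Hence all types
of size at least three have rank zero.

\emph{Step 2: the pairs span.} Let $N_i$ be the set of the three pairs
containing $i$, and $\epsilon=f(Y_i)-f(N_i)$. Define a polymatroid $f'$
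by substituting $N_i$ for the type $\{i\}$ in the argument of $f$. Then
$f'+\epsilon\rho_{\{i\}}$ dominates $f$, so $\epsilon=0$. Thus $N_i$
determines $Y_i$.

Each $Y_i\cup Y_j$ with $i\neq j$ contains five of the six pairs, and
by \eqref{eq:span} it determines the sixth. It therefore has the full
rank $R=f(\set S)$. Define
\begin{gather*}
y_i=f(Y_i),\qquad d_i=R-y_i\ge0,\\
x_{ij}=R-d_i-d_j,\qquad \eta=\sum_id_i-R.
\end{gather*}
Submodularity gives $0\le f(ij)\le x_{ij}$. It follows that
$y_i\le\sum_{j\ne i}x_{ij}$, which rearranges to
\begin{equation}\label{eq:di}
d_i\le R-\eta .
\end{equation}

\emph{Step 3: a linear model.} Write $\bar\rho_i$ for
$\rho_{[4]\setminus\{i\}}$, and let
$\gamma=\sum_i\min(d_i,\eta)-3\eta$. We define $\ell$ in three cases.

(a) If $\eta\le0$, let
\[
\ell=-\eta\,\rho_{[4]}+\sum_id_i\bar\rho_i .
\]

(b) If $\eta>0$ and $\gamma\ge0$, let
\[
\ell=\gamma\theta+\sum_i(\eta-d_i)^+\sigma_i
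     +\sum_i(d_i-\eta)^+\bar\rho_i .
\]

(c) If $\eta>0$ and $\gamma<0$, let
\[
\ell=(2\eta-R)\sum_{i<j}\rho_{ij}+\sum_i(R-\eta-d_i)\sigma_i .
\]

We check that the coefficients in (c) are nonnegative. Suppose that
some $d_i$, say $d_4$, is at least $\eta$. By \eqref{eq:di},
$d_1+d_2+d_3\ge2\eta$. Since all $x_{ij}\ge0$, any two of the $d_i$ sum
to at least $\eta$. These two facts give
$\sum_{i\le3}\min(d_i,\eta)\ge2\eta$, so $\gamma\ge0$, a contradiction.
Hence all $d_i<\eta$, and $2\eta-R=-\gamma>0$. With \eqref{eq:di}, this
shows that $\ell\in\set K$ in every case.

The values of the arrangements involved are
\[
\begin{array}{c|ccccc}
 &\rho_{[4]}&\bar\rho_k&\rho_{kl}&\sigma_k&\theta\\ \hline
Y_i&1&[k\ne i]&[i\in kl]&1+[k=i]&2\\
ij&1&[k\notin ij]&[ij=kl]&[k\in ij]&1
\end{array}
\]
where brackets denote indicators. Substitution gives $\ell(Y_i)=y_i$
and $\ell(ij)=x_{ij}$ in all three cases. Since
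$\mathsf Y_{ij}=\mathsf Y_i\cap\mathsf Y_j$, we also have
$\ell(Y_i\cup Y_j)=y_i+y_j-x_{ij}=R$.

Regard the pairs as the edges of the complete graph on $[4]$. Call a
triangle $S$ \emph{thin} if $\mathsf Y_S=0$ in every arrangement that
has positive weight in $\ell$. The following properties of $\ell$ are
checked one arrangement at a time.
\begin{itemize}
\item[(i)] $N_i$ determines $Y_i$.
\item[(ii)] Two sides $ij,ik$ of a triangle that is not thin determine
  $Y_i$. Such a triangle $[4]\setminus\{l\}$ occurs only in case (a),
  or in case (b) with $\sigma_l$ absent. The claim holds for
  $\rho_{[4]}$, for every $\bar\rho_m$, for $\theta$, and for
  $\sigma_m$ with $m\neq l$.
\item[(iii)] Two disjoint pairs determine all of $\set S$ in case (a),
  and are independent in cases (b) and (c).
\item[(iv)] A four-cycle determines all of $\set S$ in cases (a) and
  (b), and its pairs are independent in case (c).
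\end{itemize}

\emph{Step 4: the model dominates.} We prove $\ell(J)\ge f(J)$ for all
$J$. Deleting types of size at least three leaves $f(J)$ unchanged and
cannot increase $\ell(J)$. Replacing $\{i\}$ by $N_i$ changes neither
side. So we may assume that $J$ is a graph on $[4]$. Let $I$ be the set
of $i$ for which $\ell(Y_i|J)=0$.

If $|I|\ge2$, then $\ell(J)\ge R\ge f(J)$.

Suppose $|I|=1$, say $I=\{1\}$. Two edges of $J$ avoiding vertex $1$
would share a vertex $i$, and (i) would put $i$ in $I$. So there is at
most one such edge. If there is none, $\ell(J)=y_1\ge f(J)$. If there
is one, say $23$, the triangle $123$ is thin by (ii). Then
$\mathsf Y_{23}$ meets $\mathsf Y_1$ trivially, and
$\ell(J)=y_1+x_{23}\ge f(J)$.

Suppose $I=\emptyset$. By (i), $J$ has maximum degree at most two. By
(ii), any two adjacent edges lie in a thin triangle. We claim that the
edges of $J$ are independent under $\ell$. This is trivial for at most
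one edge. For a perfect matching or a four-cycle it follows from (iii)
or (iv).

Otherwise, after relabelling, $J$ consists of $12$, $13$ and at most
one of $23$, $24$. The subspaces $\mathsf Y_{12}$ and $\mathsf Y_{13}$
are independent and lie in $\mathsf Y_1$. The third edge, if present,
is adjacent to $12$, so its subspace meets $\mathsf Y_1$ trivially.
This proves the claim, and $\ell(J)=\sum_{ij\in J}x_{ij}\ge f(J)$.

Thus $\ell$ dominates $f$. By the choice of $f$ we have $\ell=0$, and
so $f=0$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:four}]
Given an achievable tuple, take $g$ from
Proposition~\ref{prop:region}. Grouping edges by type gives a
polymatroid on $\set S$, in which unused types have rank zero. Let
$\ell\in\set K$ dominate it. Viewed on edges,
\[
g'=\ell+g(\E)\rho_\emptyset
\]
satisfies $g'\ge g$, and $g'(A_i)\le g(A_i)$ for each public sink. So
$g'$ satisfies \eqref{eq:1} and \eqref{eq:2}. The remaining assertions
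follow from Proposition~\ref{prop:linear}.
\end{IEEEproof}

\section{Implications and conclusion}
For two nested messages over combination networks, our results have
the following consequences.
\begin{enumerate}
\item Achievability of integer rate-capacity tuples is undecidable,
  even with three private sinks. This follows from
  Theorem~\ref{thm:three} and~\cite{Yas25}, since $\G_3$ and $\T_3$ are
  computable from $N$.
\item With two private sinks, or with six public and three private
  sinks, the capacity region can be non-polyhedral. The linear
  programming (LP) bound is then not tight, even when finitely many
  further information inequalities are added. Linear schemes,
  including those of~\cite{SPD}, are not optimal in general.
\item With one private sink, or with at most four public sinks, linear
  codes are optimal. The LP bound is also tight, because the converses
  in Proposition~\ref{prop:one} and Theorem~\ref{thm:four} use only the
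  polymatroid axioms.
\end{enumerate}
The difficulty identified in~\cite{CG08} is therefore already present
in the design of a single encoder.

We leave two questions open. The first is whether five public sinks
can give a non-polyhedral capacity region. The second is whether the
extra parameter and the closure in Theorem~\ref{thm:two} can be
removed, which would extend undecidability to two private sinks.

\end{document}
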